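# A Short Convergence Proof for Linearly Constrained Evolutionary Pattern Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hart's convergence theorem for evolutionary pattern search algorithms (EPSAs) under linear constraints. Suppose that the mutation directions conform to the faces within distance $\epsilon$ of the best point. Then the limit of a refining subsequence is a KKT point, provided that the objective is strictly differentiable there and every inactive face is farther away than $\epsilon$. We also prove that runs with bounded populations have refining subsequences with probability one, provided that the step length factors generate a discrete set of products. Both proofs are direct and use no auxiliary lemmas. Hart states the existence result without the discreteness condition. We show that it fails, for a suitable discontinuous objective, whenever this condition is violated.

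## 1 Introduction

An evolutionary pattern search algorithm (EPSA) evolves a population by selection, crossover and mutation. It draws mutations from a finite set of directions, and it shrinks their common length once every direction has failed at the best point. Hart [5] analyzes these methods on the problem

$$\begin{array}{ll}\min & f(x)\\ \text{subject to} & x\in\Omega=\{x\in\mathbf R^n \mid l\le Ax\le u\},\end{array}\tag{1}$$

where $f:\mathbf R^n\to\mathbf R\cup\{\infty\}$ and the bounds may be infinite. His main result [5, Theorem 5] gives conditions under which the limit of a refining subsequence is a KKT point. A companion result [5, Proposition 1] asserts that such subsequences exist.

Hart's analysis replaces the longer one in [6]. It is modeled on the analysis of pattern search by Audet and Dennis [2], and these two are the simplest earlier treatments that we know. Both bound the step length from above, place the iterates on a family of meshes, and deduce that the step length becomes arbitrarily small. Both then estimate Clarke derivatives along a subsequence with fixed directions, and derive the KKT conditions from those estimates. Hart also needs a matrix induction to accommodate crossover and a probabilistic lemma from [6]. Other direct search methods avoid meshes by changing the rule for accepting a point [3, 4], so their analyses do not cover EPSAs.

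The main contribution of this paper is a proof that omits most of these stages. It rests on three observations.

- **Surviving Steps**: Only mutations that enter a population matter. If the populations are bounded then so are these steps, so we need no upper bound on the step length.
- **Single Coordinates**: Crossover copies numbers and mutation adds to them. Following one coordinate at a time makes the meshes and the matrix induction unnecessary.
- **One Iteration**: The KKT conditions at the limit can be read off from one sufficiently late iteration. We need no Clarke derivatives, no further subsequence, and no distinction between interior and boundary points.

Several ingredients are inherited. The use of a common denominator comes from Torczon's analysis [9], and refining subsequences and the strict differentiability hypothesis come from [2]. The lower bound on the probability of mutating the best point follows Hart [6]. The feasibility of short steps in an $\epsilon$-tangent cone comes from Lewis and Torczon [8] and from Kolda, Lewis and Torczon [7]. The latter also bound a stationarity measure at individual unsuccessful iterations when $f$ is smooth.

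We prove Hart's main theorem with no added hypothesis. His existence result, however, is false as stated, because it allows any finite set of rational step length factors. We prove it for exactly those sets for which it is true.

Section 2 defines EPSAs, and Section 3 contains the complete convergence proof. Section 4 gives examples that justify the hypotheses and is not needed for that proof.

## 2 Evolutionary Pattern Search Algorithms

Figure 1 describes the algorithm. At iteration $t$ it has a population $X_t$ with best point $x_t^*$, a step length $\Delta_t$, and a set $S_t$ of mutation directions, which we call a *pattern*. The set $U$ holds the directions that remain to be tried at $x_t^*$.

> Given $\Delta_0>0$, a population $X_0$ of $N$ points of $\Omega$, and a pattern $S_0$, let $U=S_0$. For $t=0,1,\dots$:
>
> 1. Select $N$ parents from $X_t$.
> 2. Form $N$ offspring. With probability $\chi$ an offspring is the crossover of two uniformly drawn parents. Otherwise it is a copy of one uniformly drawn parent.
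> 3. For each offspring $z$, with probability $\mu$ draw $s$ uniformly from $S_t$ and do the following. If $z=x_t^*$, delete $s$ from $U$. If $z+\Delta_ts\in\Omega$, replace $z$ by $z+\Delta_ts$.
> 4. Compose $X_{t+1}$ from $X_t$ and the feasible offspring. Retain a best one of all these points as $x_{t+1}^*$, preferring $x_t^*$ in a tie.
> 5. If $f(x_{t+1}^*)<f(x_t^*)$, the iteration is an *improvement*, and $\Delta_{t+1}=\theta_t\Delta_t$. If not, and $U$ is empty, it is a *contraction*, and $\Delta_{t+1}=\lambda_t\Delta_t$. In both cases choose a pattern $S_{t+1}$ and reset $U=S_{t+1}$. In all other cases keep the step length and the pattern.

Figure 1: **Pseudo Code for EPSAs**

### 2.1 Conditions on the Algorithm

The following conditions are those of [5].

- Patterns come from a finite family of finite sets of nonzero rational vectors.
- The factors $\theta_t\ge1$ and $0<\lambda_t<1$ come from a finite set $\Phi$ of positive rationals, and $\theta_t=1$ is always allowed.
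- Crossover takes each coordinate from one of the two parents.
- We have $\mu>0$, and given the past, $x_t^*$ is among the parents with probability at least $\pi>0$.

Hart also requires patterns to be positive bases, and he permits $\theta_t>1$ only after a successful mutation of $x_t^*$. We use neither restriction.

Two details of Figure 1 follow the text and proofs of [5] where its pseudo code is loose: ties favor the current best point, and only trials from $x_t^*$ delete directions from $U$.

Between resets of $U$, the best point, step length and pattern are constant, and any better offspring would cause an improvement. Hence at every contraction $k$,

$$f(x_k^*+\Delta_ks)\ \ge\ f(x_k^*)\qquad\text{for all } s\in S_k \text{ with } x_k^*+\Delta_ks\in\Omega. \tag{2}$$

## 3 Convergence Analysis

### 3.1 Overview

A *refining subsequence* is a convergent subsequence $\{x_k^*\}_{k\in K}$, indexed by contractions, along which $\Delta_k\to0$. This is the sense in which the term is used in the proofs of [2, 5].

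We call $\Phi$ *discrete* if each compact subinterval of $(0,\infty)$ contains only finitely many values of products of elements of $\Phi$, with repetition allowed. This holds if all factors are integer powers of one number, as in [2, 6]. It also holds if no factor exceeds one.

**Proposition 1** *Let $\Phi$ be discrete. With probability one, a run whose populations lie in a bounded set has a refining subsequence. If the algorithm is modified to try the directions of the pattern at $x_t^*$ in turn, one in each iteration, then every such run has one.*

The boundedness hypothesis follows from the standing assumption of [5] that all sampled points lie in a compact set. The modification is the one made in [5, Assumption 1].

To state the main theorem, write the finite bounds in (1) as inequalities $a_i^Tx\le b_i$, with faces $F_i=\{x\in\Omega\mid a_i^Tx=b_i\}$. For $x\in\Omega$ and $\epsilon\ge0$, let

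$$I(x,\epsilon)=\{i\mid \operatorname{dist}(x,F_i)\le\epsilon\},\qquad T_\Omega(x,\epsilon)=\{w\mid a_i^Tw\le0\text{ for all } i\in I(x,\epsilon)\},$$

where an empty face is at infinite distance. Let $N_\Omega(x,\epsilon)$ be the cone generated by the $a_i$ with $i\in I(x,\epsilon)$. Farkas' lemma states that $-g\in N_\Omega(x,\epsilon)$ if and only if $g^Tw\ge0$ for all $w\in T_\Omega(x,\epsilon)$. The point $x$ is a *KKT point* if $-\nabla f(x)\in N_\Omega(x,0)$.

An EPSA is *$\epsilon$-conforming* if, for every $t$, some subset of $S_t$ generates the cone $T_\Omega(x_t^*,\epsilon)$. Selecting patterns with Hart's $\epsilon$-conforming mapping ensures this. As in [5], $f$ is *strictly differentiable* at $\hat x$ if it has a gradient there and, for every $w$,

$$\frac{f(y+\alpha w)-f(y)}{\alpha}\ \longrightarrow\ \nabla f(\hat x)^Tw\qquad\text{as } y\to\hat x,\ \alpha\downarrow0. \tag{3}$$

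**Theorem 1** *Let $\epsilon>0$, and let $\hat x$ be the limit of a refining subsequence of an $\epsilon$-conforming EPSA. If $f$ is strictly differentiable at $\hat x$, then*

$$-\nabla f(\hat x)\in N_\Omega(\hat x,\epsilon).$$

*In particular, $\hat x$ is a KKT point if $\epsilon<\epsilon^*$, where $\epsilon^*\in(0,\infty]$ is the distance from $\hat x$ to the nearest face that does not contain it.*

The last assertion is [5, Theorem 5], with an explicit $\epsilon^*$. The theorem holds for every $\Phi$, discrete or not, and the constraints may be degenerate.

### 3.2 Convergence Proofs

**Proof.** [Theorem 1] Let $g=\nabla f(\hat x)$. There are finitely many faces and finitely many directions $s$ in all the patterns. So we can fix one index $k$ of the refining subsequence so large that

- (a) $I(x_k^*,\epsilon)\subseteq I(\hat x,\epsilon)$, by continuity of distance;
- (b) $\Delta_k\|s\|\le\epsilon$ for every direction $s$;
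- (c) $f(x_k^*+\Delta_ks)<f(x_k^*)$ for every direction $s$ with $g^Ts<0$, by (3).

Let $s\in S_k\cap T_\Omega(x_k^*,\epsilon)$. Then $x_k^*+\Delta_ks$ is feasible. Otherwise the segment from $x_k^*$ to this point would leave $\Omega$ through a face $F_i$ with $a_i^Ts>0$. By (b), that face would be within $\epsilon$ of $x_k^*$, contrary to $s\in T_\Omega(x_k^*,\epsilon)$.

Now (2) and (c) give $g^Ts\ge0$. These directions $s$ generate $T_\Omega(x_k^*,\epsilon)$, which contains $T_\Omega(\hat x,\epsilon)$ by (a). Thus $-g\in N_\Omega(\hat x,\epsilon)$ by Farkas' lemma. If $\epsilon<\epsilon^*$, then $I(\hat x,\epsilon)=I(\hat x,0)$, so $\hat x$ is a KKT point. ■

**Proof.** [Proposition 1] Call an iteration *productive* if it makes $U$ smaller in step 3, and let $m$ be the largest size of a pattern. The crossover of a point with itself is that point. So, given the past, the first offspring is $x_t^*$ and draws a direction from the nonempty set $U$ with probability at least $p=\pi\mu/(mN^2)$. Any $r$ given iterations are therefore all unproductive with probability at most $(1-p)^r$. Hence, with probability one, infinitely many iterations are productive. If the directions are tried in turn, this holds on every run.

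Fix such a run, with populations in a box $B$, and suppose that $\Delta_t\ge\delta>0$ for all $t$. Crossover does not leave $B$. So a mutation step $\Delta_ts$ that creates a member of $X_{t+1}$ joins two points of $B$, and

$$\delta\le\Delta_t\le\operatorname{diam}(B)/\|s\|.$$

Since $\Phi$ is discrete, there are only finitely many such vectors $\Delta_ts$. Their coordinates are rational multiples of $\Delta_0$, and hence integer multiples of a single $h>0$. It follows that each coordinate of each population member is a coordinate of an initial point plus an integer multiple of $h$: crossover copies such numbers, and mutation adds a multiple of $h$.

Only finitely many points of $B$ have this form, so improvements eventually stop. After that $\Delta_t$ never grows, so the bound $\Delta_t\ge\delta$ forces contractions to stop. After that $U$ is never reset, so productive iterations stop. This is a contradiction.

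Thus $\inf_t\Delta_t=0$. For each large $j$, the first $k$ with $\Delta_{k+1}<1/j$ is a contraction with $\Delta_k<1/(j\min\Phi)$. The corresponding points $x_k^*$ lie in $B$, and any convergent subsequence of them is refining. ■

### 3.3 Special Cases

If $\Omega=\mathbf R^n$, then every EPSA whose patterns are positive bases is $\epsilon$-conforming, and $N_\Omega(\hat x,\epsilon)=\{0\}$. Theorem 1 then gives $\nabla f(\hat x)=0$, which is [5, Theorem 4].

If the constraints are bounds on the variables and every pattern contains all the coordinate vectors $\pm e_i$, then the EPSA is $\epsilon$-conforming for all $\epsilon$ at once. The condition $\epsilon<\epsilon^*$ can then be dropped.

Finally, suppose that $f$ is only Lipschitz near $\hat x$. The Clarke derivative $f^\circ(\hat x;s)$ is the upper limit of the quotient in (3) with $w=s$. As in [5], restrict the refining subsequence to indices that use one pattern $S$. If $s\in S$ and $x_k^*+\Delta_ks\in\Omega$ for infinitely many of these indices, then (2) gives $f^\circ(\hat x;s)\ge0$. This is [5, Theorem 3].

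## 4 Sharpness Analysis

### 4.1 The Conforming Radius

The threshold $\epsilon^*$ must depend on $\hat x$. Given any $\epsilon>0$, minimize $x_1+x_2$ on the nonnegative quadrant, with $N=1$ and initial point $(\epsilon/2,0)$. Use the positive basis $\{e_1,e_2,-e_1-e_2\}$ wherever both faces are within $\epsilon$, and use $\{\pm e_1,\pm e_2\}$ elsewhere.

This EPSA is $\epsilon$-conforming, but every mutation of the initial point is uphill or infeasible. With probability one, that point is the limit of a refining subsequence. It is not a KKT point.

### 4.2 The Step Length Factors

The proof of [5, Proposition 2] assumes that a set of products of factors is finite if it is bounded above and bounded away from zero. This fails for $\Phi=\{2,1/3\}$. The next result shows that the conclusion fails as well. Audet [1] earlier showed that certain parameters of pattern search must be rational. In our example all parameters of the algorithm are rational.

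**Proposition 2** *Suppose that $\Phi$ contains a factor below one and is not discrete. Then there are a dimension $n$, a function $f:\mathbf R^n\to\mathbf R$, and an unconstrained EPSA with factors in $\Phi$ such that, on every run, the sampled points are bounded and $\inf_t\Delta_t>0$. This EPSA meets all the restrictions of [5], and it can be run with or without the modification in Proposition 1.*

**Proof.** Since $\Phi$ is not discrete, some factor exceeds one. Moreover, there are $\theta>1>\lambda$ in $\Phi$ for which $c=-\log\theta/\log\lambda$ is irrational, since otherwise all factors would be integer powers of one number. For $k\ge0$ let

$$d_k=\theta^k\lambda^{\lceil ck\rceil}=\lambda^{\lceil ck\rceil-ck}\in(\lambda,1].$$

Let $v$ be the valuation at a prime for which $v(\lambda)\ne0$. Then $v(d_k)=k\,(v(\theta)+c\,v(\lambda))+O(1)$, and the slope is nonzero because $c$ is irrational. Choose $n\ge2$ so that $v(d_j)\ne v(d_k)$ whenever $|j-k|\ge n$. A nonempty sum of terms $\pm d_k$, with distinct indices congruent modulo $n$, then has a unique term of least valuation. Such a sum is nonzero.

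Number the coordinates modulo $n$. Let $y_0=0$ and $y_{k+1}=y_k\pm d_ke_{k\bmod n}$, with signs chosen to stay in $[-1,1]^n$. For $j>k$, the points $y_j$ and $y_k$ differ in exactly $\min(j-k,n)$ coordinates. In particular they are distinct, so we may set $f(y_k)=1/(k+1)$ and $f=2$ elsewhere.

Run the EPSA from $y_0$ with $N=1$, $\Delta_0=1$, the pattern $\{\pm e_i\}$, and the factors $\theta_t=\theta$ and $\lambda_t=\lambda$. A mutation changes one coordinate, so the only improving mutation from $y_k$ leads to $y_{k+1}$ and has length $d_k$.

The algorithm starts at $y_0$ with step length $d_0$. For $k\ge1$ it can only arrive at $y_k$ with step length $\theta d_{k-1}$, which equals $d_k\lambda^{-r}$ for an integer $r\ge0$. Contractions can bring this down to $d_k$, but by (2) no further. Hence $\lambda<\Delta_t\le\theta$ for all $t$, and the sampled points are bounded. ■

## 5 Discussion

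The two proofs in Section 3.2 use separate features of an EPSA. The KKT conditions need only inequality (2) and a finite set of conforming directions. Randomness, crossover and rationality enter only in the existence of refining subsequences.

Propositions 1 and 2 show that discreteness of $\Phi$ is necessary and sufficient for that existence result to hold for all objective functions. The objective in Proposition 2 is discontinuous, which [5] permits. We have not determined whether a smoothness assumption on $f$ can replace discreteness.
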